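# A Cube-Root Barrier for Running-Average Fact Checkers

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma, Mohajer and Touri estimate the error probabilities of $n$ fact-checking agents by running averages of the blame each agent receives. They prove convergence to a set of equilibria, without a rate. We determine the best rate that an estimator of this form can guarantee when $n\ge3$ and the error probabilities range over $(0,q]$, with $q<1/2$. Consider any continuous, non-degenerate blame rule that has the truth as an equilibrium, and any deterministic step-sizes. After $t$ statements, the worst-case root-mean-square error is infinitely often at least of order $t^{-1/3}$. A worst-case bound that holds at all large times simultaneously cannot be $o((\log t/t)^{1/3})$. An explicit rule attains the order $(\log t/t)^{1/3}$. With tuned step-sizes the original estimator also attains it on a neighborhood of a hard instance, when started there. With the harmonic step-size, no such rule guarantees an error $o(1/\log t)$. The obstruction is a single almost perfect agent.

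## 1 Introduction

A fact-checker that pools the verdicts of several agents needs to know how often each one is wrong, and it usually has to learn this without seeing a true label. Verma, Mohajer and Touri [13] proposed an online solution that stores one number per agent. After each statement, every agent is blamed by the posterior probability that its verdict was wrong. Its estimated unreliability is a running average of this blame. They proved that the estimates converge almost surely to a set of equilibria that contains the truth.

Their theorem does not say how many statements are needed. Since the unreliabilities are unknown, a usable answer must hold over a whole class of agents, for example all agents that err at most a third of the time. On this class a moment estimator with the same memory has error of order $t^{-1/2}$. Can a running average of blame match it, with better step-sizes or a better way of assigning blame?

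We show that it cannot. Suppose that one agent is almost perfect and the others are not, so that no pattern of verdicts is rare. Blame is non-negative, and its mean under the current estimate must equal that estimate. Hence an agent with estimate $x$ can only receive blame $O(x)$, and its estimate falls slowly. Larger steps speed up the fall but add noise. The two requirements meet at step-sizes near $t^{-2/3}$. Our contributions are as follows.

i. *Lower Bound*: Theorem 1 proves the cube-root barrier for all blame rules satisfying Assumption 1, all deterministic step-sizes and all initial estimates, with or without resettings. For the harmonic step-size discussed in [13], the barrier is $1/\log t$.

ii. *A Matching Rule*: Theorem 2 gives a rule that meets the time-uniform lower bound, including its logarithm, on all of $(0,q]^n$.

iii. *Rates for the Original Estimator*: Theorem 3 and Corollary 1 give the exact time-uniform rate of the estimator of [13] near a hard instance, from a nearby start, for the usual power-law step-sizes. They also show that averaging its iterates does not restore $t^{-1/2}$.

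**Organization of the Paper**: Section 2 sets out the model and the error criteria, and Section 3 defines the estimators. Section 4 states the results. Section 5 derives them from lemmas that are proved in the appendices.

**Related Work**: The model is the symmetric binary case of the Dawid–Skene model [6]. For three agents, the equilibria of the estimator of [13] are identified in [12]. That estimator is an instance of the online EM algorithm of Cappé and Moulines [4]. At a fixed interior parameter, their asymptotic theory gives the rate $t^{-1/2}$, with suitable step-sizes or with Polyak–Ruppert averaging [11]. Our results show that this rate is not uniform in the parameter.

Spectral and moment methods for this model are analyzed by Zhang et al. [14] and by Bonald and Combes [2, 3]. Lemma 1 below is a simplified form of the triangular estimator of [3], and our matching rule linearizes the identity behind it.

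It is classical that EM slows down when most of the information is missing [7]. Dwivedi et al. [8] quantify this for over-specified Gaussian mixtures, where the Fisher information is singular and the statistical problem is itself harder. At our hard instances the Fisher information is nonsingular. Dagan, Daskalakis and Kandiros [5] study similar boundary equilibria in a Gaussian model, and their rates assume parameters bounded away from the boundary.

The step-size exponent $2/3$ appears in upper bounds for stochastic gradient descent [1] and predictive recursion [10]. The closest lower bound that we know is due to Ge et al. [9]. They show that in least squares the last iterate of stochastic gradient descent is infinitely often suboptimal for every step-size sequence, by a factor that depends on the condition number. Here the loss is in the exponent, and it persists when the update rule is changed.

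### 1.1 Notation

Let $[n]=\{1,\dots,n\}$, $\mathcal X=(0,1)^n$ and $\bar a=1-a$. Vectors are bold. We write $\|\cdot\|$ for the maximum norm and $d(\mathbf x,A)$ for the corresponding distance to a set. Logarithms are natural. The number of agents $n\ge3$ is fixed, and constants may depend on it.

## 2 Problem Formulation

**Model for the agents:** The labels $S(t)\in\{\pm1\}$ are independent and uniform. Agent $i$ reports $R_i(t)=-S(t)$ with probability $\pi_i$ and $R_i(t)=S(t)$ otherwise, independently over agents and times. Let $\mathcal F_t$ be generated by $\mathbf R(1),\dots,\mathbf R(t)$. Under a parameter $\mathbf x\in[0,1]^n$, the vector of verdicts has distribution
$$
g_{\mathbf x}(\mathbf r)=\frac12\prod_{i} x_i^{\frac{1+r_i}2}\bar x_i^{\frac{1-r_i}2}+\frac12\prod_{i} x_i^{\frac{1-r_i}2}\bar x_i^{\frac{1+r_i}2}.
$$
Since $g_{\boldsymbol\pi}=g_{\mathbf 1-\boldsymbol\pi}$, we measure the error of an estimate $\mathbf P(t)$ by
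$$
d_t=d(\mathbf P(t),\mathcal S_{\boldsymbol\pi}),\qquad \mathcal S_{\boldsymbol\pi}=\{\boldsymbol\pi,\mathbf 1-\boldsymbol\pi\}.
$$

**Properties of the verdicts:**

i. With $a_i=1-2\pi_i$, we have $\mathbb E_{\boldsymbol\pi}[R_iR_j]=a_ia_j$ for $i\ne j$.

ii. Coupling the agents one at a time gives
$$
\sum_{\mathbf r}|g_{\mathbf x}(\mathbf r)-g_{\boldsymbol\pi}(\mathbf r)|\le 2n\,d(\mathbf x,\mathcal S_{\boldsymbol\pi}).\tag{1}
$$

iii. Following [13], a vector in $[0,1]^n$ is *singly-extreme* if exactly one coordinate lies in $\{0,1\}$. At such a vector, $g_{\mathbf x}(\mathbf r)>0$ for every $\mathbf r$.

**Definition 1.** Let $\mathcal C\subseteq[0,1]^n$, and let $\epsilon_t\to0$ be eventually positive and non-increasing. The sequence is a *radius* on $\mathcal C$ at level $\alpha>0$ if, for some $s$,
$$
\mathbb P_{\boldsymbol\pi}(d_t\le\epsilon_t\text{ for all }t\ge s)\ge\alpha\qquad\text{for all }\boldsymbol\pi\in\mathcal C.\tag{2}
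$$
It is an *RMS bound* on $\mathcal C$ if, for some $s$, we have $\mathbb E_{\boldsymbol\pi}[d_t^2]\le\epsilon_t^2$ for all $t\ge s$ and all $\boldsymbol\pi\in\mathcal C$.

A radius is a quantitative form of almost sure convergence. Our main class is $\mathcal C_q=(0,q]^n$, where $0<q<1/2$.

**Problem 1.** Find the smallest order of a radius on $\mathcal C_q$ that a running average of blame can achieve.

The following benchmark shows that the class is statistically easy.

**Lemma 1.** An online estimator that stores $n$ empirical means has the RMS bound $Ct^{-1/2}$ on $\mathcal C_q$, and the radius $C\sqrt{\log t/t}$ at every level $\alpha<1$.

**Proof.** Store the empirical means of $R_1R_j$ for $j\ge2$ and of $R_2R_3$. Let $\hat c_{ij}$ be these means clipped to $[(1-2q)^2,1]$. Set $\hat a_1=(\hat c_{12}\hat c_{13}/\hat c_{23})^{1/2}$ and $\hat a_j=\hat c_{1j}/\hat a_1$, and output $(\mathbf 1-\hat{\mathbf a})/2$. This map is Lipschitz and returns $\boldsymbol\pi$ at the true means. Each empirical mean has variance at most $1/t$. By Hoeffding's inequality, it deviates by more than $2\sqrt{\log t/t}$ with probability at most $2t^{-2}$, which is summable. ∎

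## 3 Estimator

A *running-average estimator* starts at a point $\mathbf P(0)\in\mathcal X$ and updates by
$$
\mathbf P(t+1)=(1-\eta_t)\mathbf P(t)+\eta_t\,\boldsymbol\phi(\mathbf R(t+1),\mathbf P(t)).\tag{3}
$$

### 3.1 The Blame Rule

**Assumption 1.** The *blame rule* $\boldsymbol\phi:\{\pm1\}^n\times\mathcal X\to[0,1]^n$ has the following properties.

(i) It is continuous in $\mathbf x$.

(ii) For every $\mathbf x\in\mathcal X$, we have $\sum_{\mathbf r}g_{\mathbf x}(\mathbf r)\boldsymbol\phi(\mathbf r,\mathbf x)=\mathbf x$.

(iii) For each $i$, the function $\phi_i(\cdot,\mathbf x)$ is non-constant for a dense set of $\mathbf x$.

Condition (iii) says that the rule reacts to the verdicts. Condition (ii) says that the true parameter is always a zero of the mean field
$$
\mathbf f(\mathbf x)=\mathbb E_{\boldsymbol\pi}[\boldsymbol\phi(\mathbf R,\mathbf x)]-\mathbf x=\sum_{\mathbf r}\big(g_{\boldsymbol\pi}(\mathbf r)-g_{\mathbf x}(\mathbf r)\big)\boldsymbol\phi(\mathbf r,\mathbf x).\tag{4}
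$$

The estimator of [13] uses the *posterior rule*, in which $\phi_i$ is the posterior probability under $\mathbf x$ that agent $i$ erred. As computed in [13, Appendix C],
$$
\phi_i(\mathbf r,\mathbf x)=x_i+x_i\bar x_i\,\partial_i\log g_{\mathbf x}(\mathbf r).\tag{5}
$$
This formula gives (i) and (ii). If $\phi_i(\cdot,\mathbf x)$ is constant, then $\partial_ig_{\mathbf x}\equiv0$, and differentiating $\mathbb E_{\mathbf x}[R_iR_j]$ gives $x_j=1/2$ for all $j\ne i$. Thus (iii) holds as well.

We also use the *triangle rule*. Put $\mathbf m=\mathbf 1-2\mathbf x$, and let $j=i+1$ and $k=i+2$ modulo $n$. Define
$$
\phi_i(\mathbf r,\mathbf x)=x_i+\frac{x_i\bar x_i}{4}\big(m_im_jm_k+m_ir_jr_k-m_jr_ir_k-m_kr_ir_j\big).\tag{6}
$$
The bracket is at most $4$ in absolute value and has mean zero under $g_{\mathbf x}$. It is non-constant when $m_i\ne0$. So this rule also satisfies Assumption 1.

### 3.2 The Step Size

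The lower bound allows any deterministic $\eta_t\in[0,1)$, with no monotonicity or summability condition. Write $\Gamma_t=\sum_{k<t}\eta_k$.

For the upper bounds, we put $\tau=t+t_0$ with a large integer $t_0$, and use either
$$
\eta_t=\tau^{-2/3}(\log\tau)^{-1/3}\tag{7}
$$
or
$$
\eta_t=\tau^{-\gamma},\qquad 1/2<\gamma\le1.\tag{8}
$$
Both choices satisfy the step-size assumption of [13].

### 3.3 Resettings

Fix $\mathbf P_0\in\mathcal X$. After any update, the estimator may replace $\mathbf P(t+1)$ by $\mathbf P_0$. The decision may be any deterministic function of the verdicts so far. This includes the expanding truncations of [13].

## 4 Main Results

**Theorem 1 (Cube-Root Barrier).** Suppose that $\mathcal C\subseteq\mathcal X$ has nonempty interior and that its closure contains a singly-extreme vector. Let $\boldsymbol\phi$ satisfy Assumption 1. There is $c>0$, depending only on $\boldsymbol\phi$, $\mathcal C$ and $\mathbf P_0$, such that the following hold for all deterministic step-sizes, initial estimates and resetting policies.

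(i) The sequence $c(\log t/t)^{1/3}$ is not a radius on $\mathcal C$ at any positive level.

(ii) The sequence $ct^{-1/3}$ is not an RMS bound on $\mathcal C$.

(iii) If $\Gamma_t\to\infty$, then $c/\Gamma_t$ is neither a radius nor an RMS bound on $\mathcal C$.

The theorem applies to $\mathcal C_q$, and also to an arbitrarily small box around a vector such as $(0,\frac14,\frac14)$. A good initial estimate therefore does not help. The proof uses only the recursion of the extreme agent, so giving each agent its own deterministic step-sizes does not help either. For $\eta_t\sim1/t$, part (iii) shows that the worst-case RMS error is infinitely often at least of order $1/\log t$.

The next result shows that part (i) is sharp, which solves Problem 1.

**Theorem 2 (A Matching Rule).** For every $q\in(0,1/2)$ there is $C$ with the following property. Let $\alpha<1$ and let $t_0$ be large enough. Run the triangle rule from $\mathbf P(0)=q\mathbf 1$, with step-sizes (7) and no resettings. Then $C(\log t/t)^{1/3}$ is a radius on $\mathcal C_q$ at level $\alpha$.

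For the original estimator we prove a local result.

**Theorem 3 (The Posterior Rule).** Let $\boldsymbol\pi^\circ=(0,\pi_2^\circ,\dots,\pi_n^\circ)$ be singly-extreme, with $\pi^\circ_j\ne1/2$ for at least two indices $j\ge2$. There are $\lambda,c,C>0$ with the following property. Let
$$
\mathcal B=\{\boldsymbol\pi\in\mathcal X:\|\boldsymbol\pi-\boldsymbol\pi^\circ\|\le\lambda\}.
$$
Fix $\alpha<1$ and step-sizes (7) or (8), with $t_0$ large enough. Run the posterior rule, without resettings, from any $\mathbf P(0)\in\mathcal B$ with $P_1(0)\ge\lambda/2$. Then for every $\boldsymbol\pi\in\mathcal B$, with probability at least $\alpha$, we have for all $t\ge1$
$$
\|\mathbf P(t)-\boldsymbol\pi\|\le C\Big(\frac1{\Gamma_t}+\sqrt{\eta_t\log\tau}\Big),\qquad P_1(t)\ge c\min\Big\{1,\frac1{\Gamma_t}\Big\}.\tag{9}
$$
The same holds with the resettings of [13], provided that the first truncation set contains every point of $\mathcal X$ within distance $9\lambda$ of $\boldsymbol\pi^\circ$.

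**Corollary 1.** In the setting of Theorem 3, a large constant multiple of the following sequence is a radius on $\mathcal B$ at level $\alpha$. A small constant multiple is not a radius at any level.

| Step-size | Order of the best radius |
|---|---|
| (8) with $1/2<\gamma\le2/3$ | $t^{-\gamma/2}\sqrt{\log t}$ |
| (7) | $(\log t/t)^{1/3}$ |
| (8) with $2/3<\gamma<1$ | $t^{\gamma-1}$ |
| (8) with $\gamma=1$ | $1/\log t$ |

The second inequality in (9) also limits averaging. Let $t$ be large and $\pi_1\le c/(2\Gamma_t)$. With probability at least $\alpha$, every convex combination of $\mathbf P(1),\dots,\mathbf P(t)$ overestimates $\pi_1$ by at least $c/(2\Gamma_t)$. For each step-size in the table, this is polynomially larger than $t^{-1/2}$.

## 5 Proof of Main Theorems

The proof has three parts.

(1) At an interior parameter, a small error forces small steps (Lemma 3).

(2) A uniform guarantee extends to singly-extreme parameters (Lemma 2), and there it forces large steps (Lemma 4). Together with the first part, this gives Theorem 1.

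(3) The upper bounds rest on one local estimate (Lemma 5), whose hypothesis holds for both rules (Lemma 6). For the triangle rule, the mean-field flow carries the estimate into the local region (Lemma 7).

### 5.1 Noise at an Interior Parameter

**Lemma 2.** A radius on $\mathcal C$ is a radius on its closure, at the same level. An RMS bound on $\mathcal C$ is an RMS bound on its closure.

In Lemmas 3 and 4 we assume the hypotheses of Theorem 1, and $C$ depends only on $\boldsymbol\phi$, $\mathcal C$ and $\mathbf P_0$. Let $A_T=\sum_{t=T}^{2T-1}\eta_t$.

**Lemma 3.** The following hold for all large $t$ and $T$.

(i) If $\{\epsilon_t\}$ is a radius or an RMS bound, then $\eta_t\le C\epsilon_t$.

(ii) If it is a radius, then $A_T\le\max\{T^{1/4},\,CT\epsilon_T^2/\log T\}$.

(iii) If it is an RMS bound, then $A_T\le\max\{1,\,CT\epsilon_T^2\}$.

Both lemmas are proved in Appendix A.

### 5.2 Descent toward a Singly-extreme Parameter

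**Lemma 4.** If $\{\epsilon_t\}$ is a radius or an RMS bound, then for some $s$, as $t\to\infty$,
$$
\log\frac1{\epsilon_t}\le C\sum_{k=s}^{t-1}\eta_k\epsilon_k+O(1).
$$

Appendix B contains the proof.

### 5.3 Local and Global Convergence

**Definition 2.** Let $B\ge2$. A rule is *$B$-regular* at $\boldsymbol\pi$ if, for each $i$, there are $G_i\in[1/B,B]$ and $\mathbf b_i\in\mathbb R^n$ with $\|\mathbf b_i\|_1\le B$ such that the following holds. For all $\mathbf r$, and all $\mathbf x\in\mathcal X$ for which $\mathbf e=\mathbf x-\boldsymbol\pi$ satisfies $\|\mathbf e\|\le1/B$,
$$
\phi_i(\mathbf r,\mathbf x)\le Bx_i,\qquad \frac{f_i(\mathbf x)}{x_i}-\langle\mathbf b_i,\mathbf f(\mathbf x)\rangle=-G_i\big(e_i+\Delta_i(\mathbf x)\big),
$$
where coordinate $i$ is of one of two types:

(a) $|\Delta_i(\mathbf x)|\le B\|\mathbf e\|^2$ for all such $\mathbf x$;

(b) $\pi_i\ge1/B$, and $|\Delta_i(\mathbf x)|\le(1-1/B)\|\mathbf e\|$ for all such $\mathbf x$.

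**Lemma 5.** For each $B$ there are $\lambda_0,c,C>0$ with the following property. Fix $\lambda\le\lambda_0$, $\alpha<1$ and step-sizes (7) or (8). Let $t_0$ be large enough in terms of these choices. Suppose that the rule is $B$-regular at $\boldsymbol\pi\in\mathcal X$, and that
$$
\|\mathbf P(0)-\boldsymbol\pi\|\le\lambda,\qquad P_i(0)\ge\pi_i/2,\qquad \pi_i\|\mathbf b_i\|_1\le B\lambda\qquad(i\in[n]).
$$
Then, with probability at least $\alpha$, recursion (3) satisfies for all $t\ge1$
$$
\|\mathbf P(t)-\boldsymbol\pi\|\le\min\big\{4\lambda,\ C(1/\Gamma_t+\sqrt{\eta_t\log\tau})\big\},
$$
and $P_i(t)\ge c\min\{P_i(0),1/\Gamma_t\}$ for every coordinate of type (a).

The proof is in Appendix C.

**Lemma 6.**

(i) Let $\boldsymbol\pi^\circ$ be as in Theorem 3. For some $B$, the posterior rule is $B$-regular at all $\boldsymbol\pi\in\mathcal X$ near $\boldsymbol\pi^\circ$. Coordinate $1$ is of type (a), and $\mathbf b_j=\mathbf 0$ for $j\ge2$.

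(ii) For some $B$, the triangle rule is $B$-regular at every $\boldsymbol\pi\in\mathcal C_q$, with all $\mathbf b_i=\mathbf 0$.

**Lemma 7.** For the triangle rule and $\boldsymbol\pi\in\mathcal C_q$, the solution of $\dot{\mathbf x}=\mathbf f(\mathbf x)$ with $\mathbf x(0)=q\mathbf 1$ satisfies, for all $\theta>0$,
$$
\max\{\pi_i,qe^{-\theta}\}\le x_i(\theta)\le\pi_i+\frac{2}{(1-2q)^4\,\theta}.
$$

These two lemmas are proved in Appendix D.

### 5.4 Rates of the Estimators

**Proof of Theorem 1.** Suppose that $\epsilon_t=c(\log t/t)^{1/3}$ is a radius, or that $\epsilon_t=ct^{-1/3}$ is an RMS bound. In either case Lemma 3 gives $A_T\epsilon_T\le Cc^3$ for large $T$. Summing over dyadic blocks,
$$
\sum_{k=s}^{t-1}\eta_k\epsilon_k\le 2Cc^3\log t+O(1).
$$
Lemma 4 then gives $(\frac13-o(1))\log t\le2C^2c^3\log t$, which is false for small $c$. This proves (i) and (ii).

For (iii), note that $\eta_k/\Gamma_k\le2\log(\Gamma_{k+1}/\Gamma_k)$ once $\Gamma_k\ge1$. With $\epsilon_t=c/\Gamma_t$, Lemma 4 would give $\log\Gamma_t\le2Cc\log\Gamma_t+O(1)$. This too is false for small $c$. ∎

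**Proof of Theorem 2.** Take $B$ from Lemma 6(ii) and $\lambda=\lambda_0$ from Lemma 5. Let $\theta_0=4/((1-2q)^4\lambda)$, and let $t_1$ be the first time with $\Gamma_{t_1}\ge\theta_0$. Then $\Gamma_{t_1}\le\theta_0+1$.

Write (3) as $\mathbf P(t+1)=\mathbf P(t)+\eta_t(\mathbf f(\mathbf P(t))+\mathbf N(t+1))$, where the $\mathbf N(t)$ are bounded martingale differences. The field $\mathbf f$ is a polynomial in $(\mathbf x,\boldsymbol\pi)$. The discrete Gronwall inequality therefore gives, uniformly in $\boldsymbol\pi$,
$$
\|\mathbf P(t_1)-\mathbf x(\Gamma_{t_1})\|\le e^{C'(\theta_0+1)}\Big(\sup_t\Big\|\sum_{k<t}\eta_k\mathbf N(k+1)\Big\|+C'\sum_k\eta_k^2\Big).
$$
As $t_0\to\infty$, we have $\sum_k\eta_k^2\to0$. By Doob's inequality, the right side is at most $\frac12\min\{\lambda,qe^{-\theta_0-1}\}$ with probability tending to one, uniformly in $\boldsymbol\pi$. On this event Lemma 7 gives $\|\mathbf P(t_1)-\boldsymbol\pi\|\le\lambda$ and $P_i(t_1)\ge\pi_i/2$.

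Now apply Lemma 5 from time $t_1$, with offset $t_0+t_1$ and level $(1+\alpha)/2$. The theorem follows because $\Gamma_t-\Gamma_{t_1}\sim3(t/\log t)^{1/3}$ and $\sqrt{\eta_t\log\tau}\sim(\log t/t)^{1/3}$. ∎

**Proof of Theorem 3.** Take $B$ from Lemma 6(i) and let $\lambda$ be small. For $\boldsymbol\pi\in\mathcal B$ we have $\|\mathbf P(0)-\boldsymbol\pi\|\le2\lambda$, $P_i(0)\ge\pi_i/2$ and $\pi_i\|\mathbf b_i\|_1\le B\lambda$. Lemma 5, with $2\lambda$ in place of $\lambda$, gives (9). On the same event the estimate stays within $9\lambda$ of $\boldsymbol\pi^\circ$, so no resetting is triggered. ∎

**Proof of Corollary 1.** The upper bounds follow from (9). In the first row $A_T$ has order $T^{1-\gamma}\ge T^{1/3}$, so the lower bound follows from Lemma 3(ii). The lower bound in the second row is Theorem 1(i), and in the last two rows it is Theorem 1(iii). ∎

## 6 Conclusion and future work

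Under Assumption 1 and with deterministic step-sizes, the best radius of a running average of blame on $(0,q]^n$ has order $(\log t/t)^{1/3}$. The convergence theorem of [13] therefore cannot be strengthened to a uniform parametric rate, whatever its set of equilibria turns out to be.

Our upper bound for the posterior rule is local. Extending it to all of $(0,q]^n$ would require a global analysis that also handles several almost perfect agents. We have not proved an upper bound that matches the RMS lower bound. Step-sizes that depend on the data are outside Theorem 1, and it would be useful to know whether giving larger steps to agents with small estimates removes the barrier.

## References

[1] F. Bach and E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NeurIPS*, 2011.

[2] T. Bonald and R. Combes. A streaming algorithm for crowdsourced data classification. arXiv:1602.07107, 2016.

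[3] T. Bonald and R. Combes. A minimax optimal algorithm for crowdsourcing. *NeurIPS*, 2017.

[4] O. Cappé and E. Moulines. On-line expectation–maximization algorithm for latent data models. *J. R. Stat. Soc. B*, 71(3), 2009.

[5] Y. Dagan, C. Daskalakis, and A. V. Kandiros. EM's convergence in Gaussian latent tree models. arXiv:2211.11904, 2022.

[6] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *J. R. Stat. Soc. C*, 28(1), 1979.

[7] A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B*, 39(1), 1977.

[8] R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan, and B. Yu. Singularity, misspecification and the convergence rate of EM. *Ann. Statist.*, 48(6), 2020.

[9] R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. *NeurIPS*, 2019.

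[10] R. Martin and S. T. Tokdar. Asymptotic properties of predictive recursion: Robustness and rate of convergence. *Electron. J. Stat.*, 3, 2009.

[11] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30(4), 1992.

[12] A. Verma, S. Mohajer, and B. Touri. Multi-agent fact-checker: Adaptive estimators. *CDC*, 2024.

[13] A. Verma, S. Mohajer, and B. Touri. Multi-agent fact checking. arXiv:2503.02116, 2025.

[14] Y. Zhang, X. Chen, D. Zhou, and M. I. Jordan. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. *J. Mach. Learn. Res.*, 17, 2016.

## Appendix A: Proof of the Closure and Noise Lemmas

**Proof of Lemma 2.** Up to a time $T$ there are finitely many verdict histories. Each one determines the estimates, and its probability is continuous in the parameter. Hence $\mathbb E_{\boldsymbol\pi}[d_t^2]$ is continuous in $\boldsymbol\pi$, which proves the RMS claim.

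If a history has $d_t>\epsilon_t$ for some $t\in[s,T]$ at a parameter $\boldsymbol\pi$, then the same is true at all nearby parameters. So $\mathbb P_{\boldsymbol\pi}(d_t\le\epsilon_t\text{ for }s\le t\le T)$ is upper semicontinuous in $\boldsymbol\pi$, and it is at least $\alpha$ on the closure of $\mathcal C$. Now let $T\to\infty$. ∎

**Proof of Lemma 3.** Number the agents so that agent $1$ is the extreme one, and let $p$ be the first coordinate of $\mathbf P_0$. The set on which $\phi_1(\cdot,\mathbf x)$ is non-constant is open and dense. Choose $\boldsymbol\pi\in\mathcal C$ so that both points of $\mathcal S_{\boldsymbol\pi}$ lie in this set and $\pi_1\notin\{1/2,p,\bar p\}$. We work under $\mathbb P_{\boldsymbol\pi}$. Put $d_*=d(\mathbf P_0,\mathcal S_{\boldsymbol\pi})>0$ and $g_*=\min_{\mathbf r}g_{\boldsymbol\pi}(\mathbf r)>0$.

At both points of $\mathcal S_{\boldsymbol\pi}$, the function $\phi_1(\cdot,\mathbf x)-x_1$ has mean zero and is non-constant. By continuity, there are $\sigma\in(0,1)$ and a neighborhood $\mathcal U$ of $\mathcal S_{\boldsymbol\pi}$ on which this function has maximum at least $\sigma$, minimum at most $-\sigma$, and variance at least $\sigma^2$. Also, (1) and (4) give
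$$
|f_1(\mathbf P(t))|\le2n\,d_t.\tag{10}
$$

*(i)* If $\mathbf P(t)\in\mathcal U$, some verdict vector moves $P_1$ away from $1/2$ by at least $\sigma\eta_t$. Allowing for a resetting, we get
$$
d_{t+1}\ge\min\{\sigma\eta_t-d_t,\ d_*\}
$$
with conditional probability at least $g_*$.

Suppose that $\{\epsilon_t\}$ is a radius and $\sigma\eta_t>2\epsilon_t$ infinitely often. At each large such $t$, given $d_t\le\epsilon_t$, the bound fails at time $t+1$ with conditional probability at least $g_*$. The event in (2) then has probability zero, a contradiction.

For an RMS bound, $\mathbb P(d_t\le2\epsilon_t)\ge3/4$. So $\epsilon_t\ge\sqrt{3g_*/4}\,\min\{\sigma\eta_t-2\epsilon_t,d_*\}$ for large $t$. Since $\epsilon_t\to0$, the claim follows.

*(ii)* Let $\mathbf x_t=\mathbf P(t)$ if $\mathbf P(t)\in\mathcal U$, and $\mathbf x_t=\boldsymbol\pi$ otherwise. Define
$$
\xi_t=\phi_1(\mathbf R(t+1),\mathbf x_t)-\mathbb E[\phi_1(\mathbf R(t+1),\mathbf x_t)\mid\mathcal F_t].
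$$
These martingale differences satisfy $|\xi_t|\le1$ and have conditional variance at least $\sigma^2$.

For a deterministic interval $I$ on which the steps are not all zero, let
$$
Y=\sum_{t\in I}\eta_t\xi_t\Big/\Big(\sum_{t\in I}\eta_t^2\Big)^{1/2}.
$$
Condition on the past at the start of $I$. Then $\mathbb EY=0$ and $\sigma^2\le\mathbb EY^2\le1$, and integrating Azuma's inequality gives $\mathbb EY^4\le16$. Hölder's inequality gives $\mathbb E|Y|\ge\sigma^3/4$, so $\mathbb EY^+\ge\sigma^3/8$. By the Paley–Zygmund inequality, $Y\ge c_0$ with probability at least $c_0$, where $c_0=\sigma^6/256$. By the Cauchy–Schwarz inequality, it follows that
$$
\sum_{t\in I}\eta_t\xi_t\ge\frac{c_0}{\sqrt{|I|}}\sum_{t\in I}\eta_t\tag{11}
$$
with conditional probability at least $c_0$. If all steps in $I$ vanish, (11) is trivial.

Suppose that $T$ is large and $A_T>T^{1/4}$. Cut $[T,2T)$ greedily into consecutive windows whose steps sum to a number in $[1,2)$, and discard the remainder. There are at least $A_T/3$ windows. At least $A_T/6$ of them have length at most $k=6T/A_T$, and we call these *short*.

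Let $L=\lfloor\log T/(8\log(1/c_0))\rfloor$. Split each short window into at most $L$ intervals of length at most $\lceil k/L\rceil$. With conditional probability at least $c_0^L\ge T^{-1/8}$, inequality (11) holds on all of them. The sum over the window then satisfies
$$
\sum\eta_t\xi_t\ge c_0\lceil k/L\rceil^{-1/2}.\tag{12}
$$
The probability that no short window satisfies (12) is at most $(1-T^{-1/8})^{T^{1/4}/6}$, which tends to zero. So for large $T$, some outcome in the event of (2) has a short window satisfying (12).

On that outcome, $\mathbf P(t)\in\mathcal U$ for $t\ge T$. No resetting occurs after time $T$, since $\epsilon_T<d_*$. The estimate also stays near a single point of $\mathcal S_{\boldsymbol\pi}$, since $\eta_t\to0$ by (i) and $\pi_1\neq1/2$. Thus $P_1$ changes by at most $2\epsilon_T$ across the window. By (10), the drift contributes at most $4n\epsilon_T$. Therefore
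$$
c_0\lceil k/L\rceil^{-1/2}\le(4n+2)\epsilon_T.
$$
As $\epsilon_T\to0$, this gives $k\ge c'L/\epsilon_T^2$ for large $T$. Substituting $k=6T/A_T$ proves the claim.

*(iii)* Choose a smooth $\psi\ge0$ on $[0,1]$ that equals $(y-y_*)^2$ near each $y_*\in\{\pi_1,\bar\pi_1\}$ and attains its maximum at $p$. A resetting cannot decrease $\psi(P_1)$. We have $\psi(P_1(t))\le Cd_t^2$ and $|\psi'(P_1(t))|\le Cd_t$. Moreover,
$$
\tfrac12\psi''(P_1(t))\,\mathbb E[(\phi_1-P_1(t))^2\mid\mathcal F_t]\ge\sigma^2-Cd_t^2,
$$
because the left side is bounded, and is at least $\sigma^2$ when $d_t$ is small. Taylor's formula, (10) and $\eta_t\to0$ now give, for large $t$,
$$
\mathbb E\psi(P_1(t+1))\ge\mathbb E\psi(P_1(t))-C\eta_t\epsilon_t^2+\tfrac12\sigma^2\eta_t^2.
$$
Summing over $[T,2T)$ yields
$$
\frac{\sigma^2A_T^2}{2T}\le\frac{\sigma^2}2\sum_{t=T}^{2T-1}\eta_t^2\le C\epsilon_T^2(1+A_T),
$$
and the claim follows. ∎

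## Appendix B: Proof of the Descent Lemma

**Proof of Lemma 4.** By Lemma 2, the guarantee holds at a singly-extreme vector $\boldsymbol\pi^\circ$, and we work under this parameter. Replacing it by $\mathbf 1-\boldsymbol\pi^\circ$ changes neither the law of the verdicts nor $d_t$. So we may assume $\pi_1^\circ=0$.

With $p$ as in Appendix A, put $y_0=\min\{p,\bar p\}$ and
$$
Y(t)=\min\{P_1(t),\,1-P_1(t),\,y_0\}\le d_t.
$$
Since $\phi_1\in[0,1]$, we always have $Y(t+1)\ge(1-\eta_t)Y(t)$. This includes resettings, where $Y$ takes its largest value. In particular, $Y(s)$ has a positive deterministic lower bound for each $s$.

Choose $\delta\in(0,y_0/2]$ and $D$ so that $g_{\mathbf x}(\mathbf r)\ge1/D$ whenever $d(\mathbf x,\mathcal S_{\boldsymbol\pi^\circ})\le\delta$. Using Lemma 3(i), take $s$ so large that for $t\ge s$ the guarantee is in force and $\eta_t\le\min\{C\epsilon_t,y_0/2\}$.

Let $t\ge s$, and suppose first that $\mathbf x=\mathbf P(t)$ is within $\delta$ of $\boldsymbol\pi^\circ$. The terms of $\sum_{\mathbf r}g_{\mathbf x}(\mathbf r)\phi_1(\mathbf r,\mathbf x)=x_1$ are non-negative. Hence
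$$
\phi_1(\mathbf r,\mathbf x)\le Dx_1\qquad\text{for all }\mathbf r.
$$
Thus $h_t=\phi_1(\mathbf R(t+1),\mathbf x)/x_1-1$ lies in $[-1,D-1]$. By (1) and (4), $|\mathbb E[h_t\mid\mathcal F_t]|\le2nD\,d_t$. The updated value $x_1(1+\eta_th_t)$ is at most $\delta+\eta_t\le y_0$. So, with or without a resetting,
$$
\log Y(t+1)-\log Y(t)\ge\log(1+\eta_th_t)\ge\eta_th_t-D^2\eta_t^2.
$$
Near $\mathbf 1-\boldsymbol\pi^\circ$ the same argument applies to $1-x_1$ and $1-\phi_1$. If instead $d_t>\delta$, set $h_t=0$. The increment of $\log Y$ is then at least $-2\eta_t\ge-2\eta_td_t/\delta$.

Adding these inequalities gives
$$
\log d_t\ge\log Y(s)+M_t-C\sum_{k=s}^{t-1}(\eta_kd_k+\eta_k^2),\tag{13}
$$
where $M_t=\sum_{k=s}^{t-1}\eta_k(h_k-\mathbb E[h_k\mid\mathcal F_k])$. Recall that $\eta_k^2\le C\eta_k\epsilon_k$.

For an RMS bound, take expectations in (13) and use $\mathbb E\log d_t\le\log\epsilon_t$ and $\mathbb Ed_k\le\epsilon_k$.

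For a radius, Hoeffding's lemma shows that $\exp(-M_t-\frac12D^2\sum_{k=s}^{t-1}\eta_k^2)$ is a non-negative supermartingale. It is therefore almost surely bounded. Evaluate (13) at an outcome in the event of (2) for which it is bounded. ∎

## Appendix C: Proof of Local Convergence

**Proof of Lemma 5.** In this proof, the constants in $O(\cdot)$ depend only on $B$. We use a constant $\kappa\in(0,1]$ that depends only on $B$ and is fixed in Step 5. We then choose $K\ge1/\kappa$ large, $\lambda_0\le\kappa/8$ small, and finally $t_0$ large. Put $\nu=\lambda+1/K$, which can be made as small as needed in terms of $B$.

*Step 1: an envelope.* Define
$$
\rho_t'=\Big(\frac1{2\lambda}+\kappa\Gamma_t\Big)^{-1},\qquad\rho_t''=K\sqrt{\eta_t\log\tau},\qquad\rho_t=\max\{\rho_t',\rho_t''\}.
$$
For large $t_0$, this sequence is non-increasing, $\rho_0=2\lambda$ and $\eta_t\le\rho_t^2$. We claim that
$$
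\rho_t-\rho_{t+1}\le\kappa\eta_t\rho_t^2,\qquad\sum_t\eta_t\rho_t^2\le1.\tag{14}
$$
We have $\rho'_t-\rho'_{t+1}=\kappa\eta_t\rho'_t\rho'_{t+1}$. This proves the first inequality when $\rho_t=\rho'_t$. It also gives $\sum_t\eta_t(\rho'_t)^2\le4\lambda/\kappa\le1/2$. Since $\sum_t\eta_t(\rho''_t)^2\to0$ as $t_0\to\infty$, the second inequality follows.

It remains to treat times with $\rho_t=\rho''_t$. For (8) with $\gamma>2/3$, there are none when $t_0$ is large, because $\Gamma_t\le\tau^{1-\gamma}\log\tau$. In the other cases $\tau\eta_t^{3/2}\sqrt{\log\tau}\ge1$, and $\tau\eta_t$ is non-decreasing. Hence $\rho''_t-\rho''_{t+1}\le\rho''_t/\tau\le\kappa\eta_t(\rho''_t)^2$, which completes the proof of (14).

*Step 2: the noise.* Let $\mathbf e(t)=\mathbf P(t)-\boldsymbol\pi$ and $u_i(t)=\log P_i(t)-\langle\mathbf b_i,\mathbf e(t)\rangle$. When $\|\mathbf e(t)\|\le1/B$, regularity gives
$$
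u_i(t+1)-u_i(t)=-\eta_tG_i(e_i+\Delta_i)+\eta_t\zeta_i(t)+O(\eta_t^2).\tag{15}
$$
Here $\zeta_i(t)$ is $\phi_i/P_i-1-\langle\mathbf b_i,\boldsymbol\phi-\mathbf P\rangle$ minus its conditional mean, so $|\zeta_i(t)|\le4B$. Set $\zeta_i(t)=0$ when $\|\mathbf e(t)\|>1/B$.

Let $w_i(0)=0$ and $w_i(t+1)=(1-\eta_t)w_i(t)+\eta_t\zeta_i(t)$. Then $w_i(t)$ is a weighted sum of the $\zeta_i(k)$. The sum $Q_t$ of its squared weights obeys $Q_{t+1}=(1-\eta_t)^2Q_t+\eta_t^2$. Our step-sizes satisfy $1/\eta_t-1/\eta_{t-1}\le1$, so induction gives $Q_t\le\eta_{t-1}\le2\eta_t$. By Azuma's inequality, $|w_i(t)|>12B\sqrt{\eta_t\log\tau}$ with probability at most $2\tau^{-9/4}$.

A union bound and Doob's inequality now show that, for large $t_0$, with probability at least $\alpha$,
$$
|w_i(t)|\le\frac{12B\rho_t}{K},\qquad\Big|\sum_{k<t}\eta_k\zeta_i(k)\Big|\le1\qquad\text{for all }i,t.\tag{16}
$$
The rest of the argument is deterministic on this event.

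*Step 3: the induction.* Put $z_i(t)=\exp(u_i(t)-w_i(t))$. We prove that
$$
\|\mathbf e(t)\|\le2\rho_t,\qquad\|\mathbf z(t)-\boldsymbol\pi\|\le\rho_t.\tag{17}
$$
The first inequality implies $\|\mathbf e(t)\|\le1/B$ and $P_i\|\mathbf b_i\|_1\le5B\lambda$. Since $z_i=P_i\exp(-\langle\mathbf b_i,\mathbf e\rangle-w_i)$, it also implies
$$
\tfrac12P_i\le z_i\le2P_i,\qquad|z_i-P_i|=O(\nu\rho_t).\tag{18}
$$
In particular, (17) holds at $t=0$.

Assume (17) up to time $t$. By (18), $\|\mathbf e(t)\|\le(1+O(\nu))\rho_t$. By (14), $\rho_{t+1}\ge(1-O(\nu))\rho_t$. Hence $\|\mathbf e(t+1)\|\le\|\mathbf e(t)\|+\eta_t\le2\rho_{t+1}$. The second inequality in (17) takes two more steps.

*Step 4: the estimates do not get too small.* Let $i$ be of type (a). Consider any $y\in(0,P_i(0)]$ with $\Gamma_t(y-\pi_i)\le1$, and let $s\le t$ be the last time with $P_i(s)\ge y$. For $s<k\le t$ we have $e_i(k)<y-\pi_i$. Summing (15) from $s$ to $t-1$, and using (14) and (16), we obtain
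$$
u_i(t)-u_i(s)\ge-B\eta_s-B\Gamma_t(y-\pi_i)^+-2-O\Big(\sum_k\eta_k\rho_k^2\Big)\ge-O(1).
$$
Since $|u_i-\log P_i|\le1$, it follows that $P_i(t)\ge cy$, where $c\in(0,1]$ depends only on $B$.

The choice $y=\min\{P_i(0),1/\Gamma_t\}$ gives the lower bound stated in the lemma. The choice $y=\pi_i/2$ gives
$$
P_i(t)\ge c\pi_i/2.\tag{19}
$$
For type (b), inequality (19) holds because $P_i(t)\ge\pi_i-4\lambda$ and $\pi_i\ge1/B$.

*Step 5: closing the induction.* By (15), (16) and (18),
$$
\log z_i(t+1)-\log z_i(t)=-\eta_tG_i(e_i+\Delta_i)+\eta_tw_i+O(\eta_t^2)=-\eta_tG_i(z_i-\pi_i+\Delta_i'),
$$
where
$$
|\Delta'_i|\le\Big(1-\frac1B+O(\nu)\Big)\rho_t\le\Big(1-\frac1{2B}\Big)\rho_t.
$$
In particular, $|z_i(t+1)-z_i(t)|=O(\nu\rho_t)$. If $|z_i(t)-\pi_i|\le(1-\frac1{4B})\rho_t$, this already gives $|z_i(t+1)-\pi_i|\le\rho_{t+1}$.

Otherwise $z_i$ moves toward $\pi_i$, without crossing it, by at least $z_i(t)\eta_t\rho_t/(8B^2)$. If $z_i(t)>\pi_i$, then $z_i(t)\ge\rho_t/2$. If $z_i(t)<\pi_i$, then $\pi_i\ge\rho_t/2$, and (18) and (19) give $z_i(t)\ge c\rho_t/8$. In both cases the move is at least $\kappa\eta_t\rho_t^2$, where we fix $\kappa=c/(64B^2)$. By (14), $|z_i(t+1)-\pi_i|\le\rho_{t+1}$.

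This proves (17) for all $t$, and the lemma follows with $C=2K$. ∎

## Appendix D: Proofs regarding the Two Rules

**Proof of Lemma 6.** *(i)* Near $\boldsymbol\pi^\circ$, each $g_{\mathbf x}(\mathbf r)$ is a positive polynomial. By (5), the ratio $\phi_i/x_i$ is bounded there, and
$$
\frac{f_i(\mathbf x)}{x_i}=\bar x_i\sum_{\mathbf r}g_{\boldsymbol\pi}(\mathbf r)\,\partial_i\log g_{\mathbf x}(\mathbf r)=-\bar\pi_i\,(J(\boldsymbol\pi)\mathbf e)_i+O(\|\mathbf e\|^2).
$$
The remainder is uniform, and the Fisher information matrix $J(\boldsymbol\pi)$ is continuous in $\boldsymbol\pi$.

We compute at $\boldsymbol\pi=\boldsymbol\pi^\circ$. The indicators $U_j=\mathbf 1_{\{R_j\ne R_1\}}$, for $j\ge2$, are independent with means $\pi_j$. The scores $\ell_i=\partial_i\log g_{\boldsymbol\pi}(\mathbf R)$ are
$$
\ell_j=\frac{U_j-\pi_j}{\pi_j\bar\pi_j}\quad(j\ge2),\qquad\ell_1=\prod_{j\ge2}(1+a_j\ell_j)-1.
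$$
Put $\chi_j=a_j^2/(\pi_j\bar\pi_j)$. For distinct $j,k\ge2$, independence gives
$$
J_{jj}=\frac1{\pi_j\bar\pi_j},\qquad J_{jk}=0,\qquad J_{1j}=a_jJ_{jj},\qquad J_{11}=\prod_{j\ge2}(1+\chi_j)-1.
$$
For $j\ge2$, the linear part of $f_j/x_j$ is therefore $-(e_j+a_je_1)/\pi_j$. Since $|a_j|<1$, continuity shows that coordinate $j$ is of type (b) near $\boldsymbol\pi^\circ$, with $\mathbf b_j=\mathbf 0$ and $G_j=1/\pi_j^\circ$.

For $\boldsymbol\pi$ near $\boldsymbol\pi^\circ$, the matrix $(\partial_kf_j(\boldsymbol\pi))_{j,k\ge2}$ is close to minus the identity. So there is a unique $\mathbf b_1$, with first coordinate zero, for which the linear part of $f_1/x_1-\langle\mathbf b_1,\mathbf f\rangle$ has the form $-G_1e_1$. Both $\mathbf b_1$ and $G_1$ are continuous in $\boldsymbol\pi$. At $\boldsymbol\pi^\circ$, the $j$th coordinate of $\mathbf b_1$ is $J_{1j}$, and
$$
G_1=J_{11}-\sum_{j\ge2}a_jJ_{1j}=\prod_{j\ge2}(1+\chi_j)-1-\sum_{j\ge2}\chi_j.
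$$
This is positive because at least two of the $\chi_j$ are positive. Hence coordinate $1$ is of type (a) near $\boldsymbol\pi^\circ$.

*(ii)* By (6), $\phi_i\le2x_i$ and
$$
\frac{f_i(\mathbf x)}{x_i}=\frac{\bar x_i}4\big(m_im_jm_k+m_ia_ja_k-m_ja_ia_k-m_ka_ia_j\big).\tag{20}
$$
Substituting $\mathbf m=\mathbf a-2\mathbf e$, the right side becomes $-\bar\pi_ia_ja_k\,e_i+O(\|\mathbf e\|^2)$, uniformly in $\boldsymbol\pi$. Since $(1-2q)^2/2\le\bar\pi_ia_ja_k\le1$ on $\mathcal C_q$, every coordinate is of type (a). ∎

**Proof of Lemma 7.** Since $\dot x_i\ge-x_i$, we have $x_i(\theta)\ge qe^{-\theta}$.

Put $v_i=a_i/m_i-1$, so that initially $0\le v_i\le2q/(1-2q)$. Equation (20) becomes
$$
\dot v_i=\omega_i\big[v_jv_k-v_i(2+v_j+v_k)\big],\qquad\omega_i=\tfrac18(1+v_i)(1-m_i^2)m_jm_k.
$$
On the cube $[0,2q/(1-2q)]^n$ we have $(1-2q)^2\le m_i\le1$. Also $(1+v_i)(1-m_i^2)\ge1+v_i-a_i\ge v_i$. Thus $\omega_i\ge\frac18(1-2q)^4v_i$.

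When $v_i=0$, the bracket is non-negative. When $v_i$ equals $V=\max_lv_l$, the bracket is at most $-2V$. The cube is therefore invariant, and the upper right derivative of $V$ is at most $-\frac14(1-2q)^4V^2$. It follows that $V(\theta)\le4/((1-2q)^4\theta)$. Finally, $x_i-\pi_i=m_iv_i/2$ lies in $[0,V/2]$. ∎
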